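# How Far into Optimization Can Static Reward-Model Evaluation See?

Claude

*Autonomous unpublished manuscript*

## Abstract

Static evaluation compares reward models (RMs) by scoring responses from a reference policy. Existing guarantees carry such a comparison only a short way into optimization: local certificates need a small policy change, and reweighting needs a sample size exponential in the KL distance. We determine when this limitation is real. Consider responses of length $L$, and suppose that context $d$ tokens back affects the policy and the rewards by at most $Ae^{-\omega(d)}$. If $\sum_d\sqrt{\omega(d)}/d^{3/2}$ diverges, polynomially many response-level scores determine every candidate's downstream gain to any fixed per-token accuracy, even at KL distance proportional to $L$. If the series converges, exponentially many scores can be necessary to tell a helpful RM from a harmful one. Target-directed sampling and shorter pilot runs do not remove this obstruction. For independent tokens we also find the optimal rate: with $L^\alpha$ scores and noninteger $\alpha$, the minimax per-token selection regret at strength $t$ has order $\tanh(t/4)^{\lfloor\alpha\rfloor+2}$.

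## 1 Introduction

Choosing an RM for reinforcement learning from human feedback means predicting the quality of a policy that has not yet been trained. Benchmarks base this prediction on the scores of a fixed set of responses (Lambert et al., 2025). It can fail, since RMs of similar accuracy can train very different policies (Wen et al., 2025).

Anonymous (2027) treats this as an identification problem. That work characterizes the score observations that determine the initial effect of optimization, and gives sufficient conditions for a comparison to survive a finite policy change. It concludes that static evaluation is informative only for limited optimization, and leaves open how to decide when policies must actually be trained. Importance sampling suggests a short horizon too: $N$ reference samples reach a KL distance of about $\log N$ (Chatterjee & Diaconis, 2018).

We study this question for long responses, where a fixed KL penalty typically moves the policy by a distance proportional to the response length $L$. The evaluator sees one number per response from each reward. It sees neither token-level scores nor a feature map.

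**RQ1: Can a polynomial number of static scores determine the gain at KL distance of order $L$?** Yes, whenever the memory profile $\omega$ satisfies
$$
\mathcal S(\omega):=\sum_{d\ge1}\frac{\sqrt{\omega(d)}}{d^{3/2}}=\infty. \tag{1}
$$
A constant number of responses on each of polynomially many prompts recovers the gain curve, at common strength and at matched KL (Theorem 3.4). This holds even when no sampled score is close to those of the optimized policy.

**RQ2: When is downstream evaluation necessary?** Exactly when (1) fails. We then construct two RMs with identical score distributions and opposite gains of order $L$ that cannot be distinguished without $e^{\Omega(L)}$ scores (Theorem 4.1). In particular, memory $\exp(-d/\log^p d)$ permits polynomial static selection for $p\le2$ and forces exponential cost for $p>2$.

**RQ3: How much does a larger benchmark help?** For independent tokens, each additional factor of $L$ in the number of scores multiplies the order of the optimal regret by $\tanh(t/4)$. An explicit estimator attains this rate (Theorem 4.3 and Corollary 4.4).

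## 2 Preliminaries and problem setup

### 2.1 Optimized policies and target gain

We use the notation of Anonymous (2027). Prompts are drawn from $D_X$, the reference policy is $\pi_0$, the target reward is $r_G$, and the candidates are $r_1,\dots,r_m$. Exact optimization of $r$ with KL coefficient $1/t$ gives $\pi_t^r(y\mid x)\propto\pi_0(y\mid x)e^{tr(x,y)}$. Its gain and KL distance are
$$
G_t(r)=\mathbb E_x\big(\mathbb E_{\pi_t^r}r_G-\mathbb E_{\pi_0}r_G\big),\qquad
\rho_r(t)=\mathbb E_xD_{\rm KL}(\pi_t^r\|\pi_0).
$$
The matched-KL gain $G_\rho(r)$ is $G_t(r)$ at a strength with $\rho_r(t)=\rho$.

### 2.2 Memory of policies and rewards

A response is a sequence $y=(y_1,\dots,y_L)$. Each position has a finite alphabet of unrestricted size. A *prefix sum* is a function with a given decomposition $f(y)=\sum_{\ell\le L}f_\ell(y_{\le\ell})$. Let $\operatorname{var}_df_\ell$ be the maximum of $|f_\ell(u)-f_\ell(u')|$ over prefixes that agree in their last $d$ tokens. Thus $\operatorname{var}_0f_\ell$ is the diameter of the range, and $\operatorname{var}_df_\ell=0$ for $d\ge\ell$.

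A *memory profile* is a nondecreasing function $\omega$ on the nonnegative integers such that $\omega(0)=0$, $\omega(d)/d$ is nonincreasing, and $\omega(d)\ge\sqrt d$ for large $d$. Put $\beta(d)=\min\{1,\omega(d)/d\}$. By Cauchy condensation, (1) is equivalent to $\sum_j\sqrt{\beta(2^j)}=\infty$.

For $A>0$, the class $\mathcal P_L(A,\omega)$ consists of problems in which, for every prompt,
$$
\pi_0(y\mid x)\propto e^{a(y)}\prod_\ell\nu_\ell(y_\ell), \tag{2}
$$
where the $\nu_\ell$ are positive distributions and each $f\in\{a,r_G,r_1,\dots,r_m\}$ is a real prefix sum satisfying
$$
\operatorname{var}_df_\ell\le Ae^{-\omega(d)}\qquad\text{for all }\ell,d. \tag{3}
$$
These objects may depend arbitrarily on the prompt and the position. An autoregressive policy has the form (2) with $a_\ell=\log[\pi_0(y_\ell\mid x,y_{<\ell})/\nu_\ell(y_\ell)]$. Gains are at most $AL$ in absolute value, so we measure errors in units of $L$.

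### 2.3 Static evaluation

A *static evaluation* draws independent prompts and, for each prompt, independent responses from $\pi_0$. It observes the vector $(r_G,r_1,\dots,r_m)$ on each response and may process these vectors in any way. Its cost is the number of responses scored. Pairwise accuracy, reward variance, correlation, and Best-of-$N$ or Gibbs reweighting on a sampled bank are all examples.

## 3 From static scores to the whole optimization path

### 3.1 Local effects of every order

The initial effect studied by Anonymous (2027) is $M_0=\frac12\mathbb E[\Delta r_G\,\Delta r]$, where $\Delta$ is the score difference between two responses. Higher derivatives have a similar form. For independent $Y_1,\dots,Y_j\sim\pi_0(\cdot\mid x)$, define
$$
\Delta_jf=\sum_{p=1}^je^{2\pi\mathrm ip/j}f(x,Y_p),\qquad
H_j(g,r)=\frac1j\operatorname{Re}\big[\Delta_jg\,(\Delta_jr)^{j-1}\big].
$$

**Lemma 3.1** (Cumulant formula; Good, 1975)**.** *For $j\ge2$,*
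$$
\mathbb E[H_j(g,r)\mid x]=\partial_t^{\,j-1}\mathbb E_{\pi_t^r}[g\mid x]\Big|_{t=0}.
$$

Every derivative of the gain at zero is therefore a static quantity. The difficulty is to show that finitely many of them control the curve far from zero, uniformly in $L$.

### 3.2 How memory constrains the gain curve

For a real or complex prefix sum, let
$$
\|f\|_b=\sum_{d\ge0}(d+1)^2e^{bd}\max_\ell\operatorname{var}_df_\ell .
$$

**Lemma 3.2** (Zero-free region of radius $\sqrt b$)**.** *For every $B>0$ there is $c(B)\in(0,1]$ with the following property. Let $0<b\le1$, and let $\mu$ have the form (2) with $\|a\|_b\le B$. Then $\mathbb E_\mu e^f\ne0$ for every complex prefix sum with $\|f\|_b\le c(B)\sqrt b$.*

The square root is the source of the threshold (1). Phases of size $\tau$ amplify the influence of the past by only $1+O(\tau^2)$ per token. Memory decaying at rate $b$ can therefore absorb phases of order $\sqrt b$. Applying the lemma at each dyadic memory scale gives the next bound.

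**Proposition 3.3** (Derivative bounds)**.** *For every $A,\omega,T$ there is a constant $C$ such that, if $a,g,r$ satisfy (3), then for all $k\ge1$ and $t\in[0,T]$,*
$$
\big|\partial_t^k\,\mathbb E_{\pi_t^r}[g\mid x]\big|\le L\Lambda_k^k,\qquad \Lambda_k=\frac{Ck}{\sqrt{\beta(k^4)}}. \tag{4}
$$

### 3.3 Recovering the gain at common strength and matched KL

Condition (1) is equivalent to $\sum_k1/\Lambda_k=\infty$. This is the Denjoy–Carleman condition, under which a function is determined by its derivatives at one point even if its Taylor series diverges.

**Theorem 3.4** (Polynomial static evaluation)**.** *Suppose $\mathcal S(\omega)=\infty$. For all $A,T>0$ and $\varepsilon\in(0,1/2)$ there are constants $K,C$, independent of $L$, $m$ and the alphabets, and a static evaluation with the following guarantee. It uses $K$ responses on each of*
$$
\big\lceil CL^{K-2}\log(2m/\delta)\big\rceil
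$$
*prompts. On every problem in $\mathcal P_L(A,\omega)$, with probability at least $1-\delta$, its estimates satisfy*
$$
\sup_{t\le T}|\widehat G_t(r_i)-G_t(r_i)|\le\varepsilon L,\qquad
\sup_{\rho\le\rho_{r_i}(T)}|\widehat G_\rho(r_i)-G_\rho(r_i)|\le\varepsilon L
$$
*for all $i$. If $\inf_d\omega(d)/d>0$, one can take $K=O(\log(1/\varepsilon))$.*

Every comparison with margin above $2\varepsilon L$ is thus determined, on both sides of any reversal along the path. When $\rho_{r_i}(T)$ has order $L$, as it does for i.i.d. nonconstant token scores, the KL horizon is a power of the sample size.

## 4 From sufficient conditions to sharp limits

### 4.1 Why the memory condition cannot be weakened

We prove the converse against a stronger evaluator. A *pilot evaluation up to strength $t'$* may adaptively request the scores of a response drawn from $\pi_s^{r_i}$, for any candidate and any $s\in[0,t']$. It may also condition that draw on any attainable target score. In the lower bounds, the two candidates are presented in uniformly random order.

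**Theorem 4.1** (Exponential lower bound)**.** *Suppose $\mathcal S(\omega)<\infty$. For all $A>0$ and $0\le t'<t$ there are $\varepsilon,c>0$ such that, for all large $L$, some one-prompt problem in $\mathcal P_L(A,\omega)$ has these properties.*

1. *The candidates $r_1,r_2$ have the same distribution under $\pi_0$, so $\rho_{r_1}\equiv\rho_{r_2}$.*
2. *Their gains satisfy $G_t(r_1)=-G_t(r_2)\ge\varepsilon L$.*
3. *Any pilot evaluation up to strength $t'$ that selects $r_1$ with probability at least $2/3$ scores at least $e^{cL}$ responses.*

In contrast, one response from each fully trained policy decides this comparison with probability $1-O(1/L)$, because the target variance is $O(L)$ (Appendix A.3).

Call static selection *polynomial* on a class if, for every fixed $\varepsilon>0$, a static evaluation of cost $L^{O(1)}$ selects a candidate within $\varepsilon L$ of the better of two with probability at least $2/3$. Theorems 3.4 and 4.1 together give our main result.

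**Corollary 4.2** (Exact criterion for static RM selection)**.** *For every memory profile $\omega$ and all $A,t>0$, static selection at strength $t$ is polynomial on $\mathcal P_L(A,\omega)$ if and only if*
$$
\sum_{d\ge1}\frac{\sqrt{\omega(d)}}{d^{3/2}}=\infty .
$$
*Otherwise its cost is $e^{\Omega(L)}$ for some $\varepsilon>0$. The same holds for selection at matched KL distances that both candidates reach by strength $t$.*

### 4.2 The optimal rate for independent tokens

Let $\mathcal I_L$ be the class in which $a=0$ and every reward summand depends only on the current token and has range at most one. Write $q=\tanh(t/4)$.

Fix $K\ge2$. Let $c_j$ be the degree-$(K-1)$ Taylor polynomial at zero of $(4\operatorname{artanh}u)^j$, evaluated at $u=q$. With $\overline H_j$ the average of $H_j(r_G,r)$ over $n$ prompts, set
$$
\widehat G_t(r)=\sum_{j=1}^{K-1}\frac{c_j}{j!}\,\overline H_{j+1}. \tag{5}
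$$
For $K=2$, this is $4\tanh(t/4)$ times the empirical initial effect.

**Theorem 4.3** (Matching bounds)**.** *Let $K\ge2$ and $t>0$.*

*(a) On $\mathcal I_L$, the root mean squared error of (5) is at most*
$$
L\Big(\frac{q^K}{1-q}+C_t^K\sqrt{L^{K-2}/n}\Big),
$$
*where $C_t$ depends only on $t$.*

*(b) If $L\ge4K+4$, some one-prompt problem in $\mathcal I_L$ has identically distributed candidates with*
$$
G_t(r_1)=-G_t(r_2)\ge\tfrac18(1-q^2)q^KL .
$$
*A static evaluation of cost $N$ selects $r_1$ with probability at most $\frac12+2\sqrt N\big(\frac{4K+4}{L}\big)^{(K-1)/2}$.*

**Corollary 4.4** (Minimax selection regret)**.** *Fix a noninteger $\alpha>0$ and put $K=\lfloor\alpha\rfloor+2$. Let $\mathcal R_L$ be the minimax expected shortfall in $G_t/L$ when selecting between two candidates in $\mathcal I_L$ at cost $L^\alpha$. As $L\to\infty$,*
$$
\frac{1-q^2}{8}\,q^K-o(1)\;\le\;\mathcal R_L\;\le\;\frac{2}{1-q}\,q^K+o(1).
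$$

The exponent of $L$ needed for regret $\varepsilon$ is therefore $\log(1/\varepsilon)/\log\coth(t/4)+O_t(1)$. In particular, the logarithmic order of the exponent in Theorem 3.4 is optimal.

## 5 Conclusion

A large KL distance does not by itself defeat static evaluation. Within the memory classes studied here, one series decides whether reference-policy scores select an RM at polynomial or exponential cost.

The results concern exact KL-regularized optimization, cardinal target scores, and errors proportional to $L$. The constants in Theorem 3.4 can be large, and the proof gives no explicit value of $K$ for subexponential memory. The lower bounds apply to evaluators that use scores, and do not cover inspection of text or model weights. Whether deployed policies and RMs approximately satisfy (3) is an empirical question that we have not tested.

## A Proofs and constructions

### A.1 The zero-free region

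We prove Lemma 3.2. Write $\psi_d=\max_\ell\operatorname{var}_da_\ell$ and $\Psi_d=\sum_{i>d}\psi_i\le B$.

**Coupling two histories.** Suppose prefixes $u,u'$ of equal length agree in their last $d$ tokens. For any common continuation, the sums of the remaining terms of $a$ differ by at most $\Psi_d$. The two next-token laws under $\mu$ are therefore within a factor $e^{2\Psi_d}$ of each other. They can be coupled so that the odds of disagreement are at most $e^{2\Psi_d}-1$.

Define $\gamma_d\in[0,1)$ by
$$
\frac{\gamma_d}{1-\gamma_d}=e\,(e^{2\Psi_d}-1)\le C_B\Psi_d ,
$$
where $C_B=2e^{2B+1}$. Put $C_1=C_BB$ and $p=e^{-C_1}$. Since $\sum_d(d+1)e^{b(d+1)}\Psi_d\le\sum_ii^2e^{bi}\psi_i\le B$, we have
$$
\prod_d(1-\gamma_d)\ge p,\qquad \sum_d(d+1)e^{b(d+1)}\gamma_d\le C_1. \tag{6}
$$
Set $\tau=\sqrt{b\min\{1,p/(2C_1)\}}$. It suffices to show that $\mathbb E_\mu e^f\neq0$ when $\|f\|_b\le p\tau/2$.

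**Complex value functions.** If a complex random variable $X$ has range of diameter at most $\tau\le1$, then $e^X$ lies in a sector of opening $\tau$. Hence
$$
|\mathbb Ee^X|\ge\cos(\tau/2)\,\mathbb Ee^{\operatorname{Re}X}\ge e^{-\tau^2}\,\mathbb Ee^{\operatorname{Re}X}>0. \tag{7}
$$
For such $X$, take the branch of $\log\mathbb Ee^X$ whose imaginary part lies between the extremes of $\operatorname{Im}X$. Define
$$
W_L=f_L,\qquad W_\ell(u)=f_\ell(u)+\log\mathbb E_\mu\big[e^{W_{\ell+1}}\mid y_{\le\ell}=u\big].
$$
We prove $\operatorname{var}_0W_\ell\le\tau$ by backward induction, which also shows that these functions are well defined. The case $\ell=L$ is immediate.

Assume the bound at all positions after $\ell$. Let $u,u'$ have length $\ell$ and agree in their last $d$ tokens. Couple their next tokens $Y,Y'$ as above, and put
$$
X_s=(1-s)W_{\ell+1}(uY)+sW_{\ell+1}(u'Y'),\qquad 0\le s\le1 .
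$$
All $X_s$ take values in one convex set of diameter at most $\tau$. By (7),
$$
\Big|\frac d{ds}\log\mathbb Ee^{X_s}\Big|\le e^{\tau^2}\,\widetilde{\mathbb E}\,|X_1-X_0|,
$$
where $\widetilde{\mathbb E}$ reweights the coupling by $e^{\operatorname{Re}X_s}$. Reweighting multiplies odds by at most $e$, so disagreement has reweighted probability at most $\gamma_d$. We always have $|X_1-X_0|\le\tau$, and on agreement this improves to $\operatorname{var}_{d+1}W_{\ell+1}$. Thus
$$
\operatorname{var}_dW_\ell\le\operatorname{var}_df_\ell+e^{\tau^2}\big[(1-\gamma_d)\operatorname{var}_{d+1}W_{\ell+1}+\gamma_d\tau\big].
$$
The same inequality holds at later positions. Iterating from $d=0$ and using $\tau^2\le b$ gives
$$
\operatorname{var}_0W_\ell\le\|f\|_b+\tau\sum_de^{\tau^2(d+1)}\gamma_d\prod_{i<d}(1-\gamma_i).
$$
Without the exponential factors, the sum is at most $1-p$. Since $e^{\tau^2(d+1)}-1\le\tau^2(d+1)e^{b(d+1)}$, those factors add at most $C_1\tau^2\le p/2$ by (6). Therefore $\operatorname{var}_0W_\ell\le p\tau/2+\tau(1-p/2)=\tau$.

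Finally, $\mathbb E_\mu e^f=\mathbb E_\mu e^{W_1}$, which is nonzero by (7). ∎

### A.2 Derivative bounds

We prove Proposition 3.3. Constants depend only on $A,\omega,T$.

**Truncating memory.** Fix a response $y^*$. Subtract constants so that every summand of $a,g,r$ vanishes on $y^*$. This changes neither the policies nor the derivatives.

For $f\in\{a,g,r\}$, let $f^D_\ell$ evaluate $f_\ell$ after replacing all but the last $D$ tokens by those of $y^*$. Then $f^D$ satisfies (3), its variations vanish for $d\ge D$, and $|f^{2D}_\ell-f^D_\ell|\le Ae^{-\omega(D)}$. Let $u_D(t)$ be the mean of $g^D$ under the law proportional to $e^{a^D+tr^D}\prod_\ell\nu_\ell$. For $D\ge L$, this is $\mathbb E_{\pi_t^r}[g\mid x]$.

Fix $D$ and put
$$
b=\beta(D)/8,\qquad\lambda_D=e^{-\omega(D)/2},\qquad\dot f=(f^{2D}-f^D)/\lambda_D .
$$
For $d<2D$, the monotonicity assumptions give $bd\le\frac14\min\{\omega(d),\omega(D)\}$. Consequently
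$$
\|f^D\|_b\le A\sum_d(d+1)^2e^{-3\omega(d)/4},\qquad\|\dot f\|_b\le16AD^3e^{-\omega(D)/4}.
$$
Both are bounded by a constant $B_0$ independent of $D$.

**One scale.** Fix $t\in[0,T]$ and let $\mu\propto e^{a^D+tr^D}\prod_\ell\nu_\ell$. Consider
$$
\Phi(z,s,\lambda)=\log\mathbb E_\mu\exp\big\{\lambda(\dot a+t\dot r)+z(r^D+\lambda\dot r)+s(g^D+\lambda\dot g)\big\}.
$$
Let $\kappa=c'\sqrt{\beta(D)}$ for a small constant $c'\le1/2$. On the polydisc $|z|,|s|,|\lambda|<2\kappa$, the exponent has $\|\cdot\|_b$ at most $2\kappa(5+T)B_0$. For small enough $c'$, Lemma 3.2 applies with $B=(1+T)B_0$. Hence $\Phi$ has an analytic branch there with $\Phi(0)=0$.

Each summand of the exponent vanishes on $y^*$ and has range of diameter at most one, so $\operatorname{Re}\Phi\le L$. The Borel–Carathéodory inequality on complex lines through the origin gives $|\Phi|\le2L$ on the closed polydisc of radius $\kappa$.

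Choose a constant power of two $D_0$ such that $\omega(D)\ge\sqrt D$ and $\lambda_D<\kappa$ for all $D\ge D_0$. For these $D$,
$$
\partial_s\Phi(z,0,0)=u_D(t+z),\qquad\partial_s\Phi(z,0,\lambda_D)=u_{2D}(t+z).
$$
Cauchy's estimates in $z,s$, followed by the Schwarz lemma in $\lambda$, yield
$$
|u_D^{(k)}(t)|\le2Lk!\,\kappa^{-k-1},\qquad|u_{2D}^{(k)}(t)-u_D^{(k)}(t)|\le4Lk!\,\kappa^{-k-2}\lambda_D .
$$

**Summing the scales.** Telescoping from $D_0$ bounds the left side of (4) by
$$
LC^kk!\Big(1+\sum_{D=D_0,2D_0,4D_0,\dots}\beta(D)^{-k/2}\sqrt D\,e^{-\sqrt D/2}\Big),
$$
where we used $1/\beta(D)\le\sqrt D$. If $D\le k^4$, then $\beta(D)^{-k/2}\le\beta(k^4)^{-k/2}$. If $D>k^4$, then $\beta(D)^{-k/2}\le D^{k/4}\le\exp(D^{1/4}\log D)$, and these terms have a sum bounded independently of $k$. Since $\beta\le1$ and $k!\le k^k$, this proves (4). ∎

### A.3 Recovery from static scores

**Proof of Lemma 3.1.** Cumulants are multilinear and additive over independent vectors. A joint cumulant of order $k$ of $(\Delta_jg,\Delta_jr)$ therefore equals $\sum_pe^{2\pi\mathrm ipk/j}$ times the corresponding cumulant of $(g,r)$. This factor is zero for $1\le k<j$ and equals $j$ for $k=j$. In the moment–cumulant formula for $\mathbb E[\Delta_jg(\Delta_jr)^{j-1}]$, only the one-block partition survives. Its value is $j\,\partial_s\partial_t^{j-1}\log\mathbb E_{\pi_0}e^{sg+tr}$ at zero. ∎

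**Proof of Theorem 3.4.** We use the Denjoy–Carleman theorem in the following form (Hörmander, 1983, Theorem 1.3.8). Let $\Lambda_k$ be nondecreasing with $\sum_k1/\Lambda_k=\infty$. If $F\in C^\infty[0,T]$ satisfies $|F^{(k)}|\le C\Lambda_k^k$ for $k\ge1$, and $F^{(k)}(0)=0$ for $k\ge0$, then $F\equiv0$.

The sequence in (4) is nondecreasing. By condensation and monotonicity of $\beta$, the series $\sum_k\sqrt{\beta(k^4)}/k$, $\sum_j\sqrt{\beta(16^j)}$ and $\sum_j\sqrt{\beta(2^j)}$ diverge together. The theorem therefore applies.

*Finitely many derivatives suffice.* Let $\mathcal F$ be the set of smooth $F$ on $[0,T]$ with $F(0)=0$ and $|F^{(k)}|\le\Lambda_k^k$ for all $k\ge1$. This set does not depend on $L$. For every $\eta>0$ there are $K$ and $\eta'>0$ such that, for $F,\widetilde F\in\mathcal F$,
$$
\max_{k<K}|F^{(k)}(0)-\widetilde F^{(k)}(0)|\le2\eta'\quad\Longrightarrow\quad\|F-\widetilde F\|_\infty\le\eta. \tag{8}
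$$
Otherwise, take counterexamples with $K\to\infty$ and $\eta'\to0$. By Arzelà–Ascoli, a subsequence of their differences converges together with all derivatives. The limit has norm at least $\eta$, satisfies the bounds $2\Lambda_k^k$, and has all derivatives zero at the origin. This contradicts Denjoy–Carleman.

If $\inf_d\beta(d)>0$, then $\Lambda_k=O(k)$. Members of $\mathcal F$ then extend analytically, with a common bound, to a fixed convex complex neighborhood of $[0,T]$. Let $\varphi$ map the unit disc conformally onto it with $\varphi(0)=0$. The preimage of $[0,T]$ lies in $|u|\le q_0$ for some $q_0<1$. There, the degree-$(K-1)$ Taylor polynomial of $F\circ\varphi$ has error $O(q_0^K)$. Its coefficients are linear in the $F^{(k)}(0)$ with $k<K$. So (8) holds with $K=O(\log(1/\eta))$.

*Estimating the derivatives.* For a candidate $r$, let $R(t)=\mathbb E_x(\mathbb E_{\pi_t^r}r-\mathbb E_{\pi_0}r)$. By Proposition 3.3, both $G_t(r)/L$ and $R(t)/L$ belong to $\mathcal F$.

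Applied with equal arguments, the proposition also bounds each cumulant of order $k\ge2$ of each reward by $C_kL$, for every prompt. Central moments of order $2j$ are thus $O_j(L^j)$. Since $\Delta_j$ annihilates constants, the Minkowski and Hölder inequalities give $\mathbb EH_j^2\le C_jL^j$.

Each $H_j/L$ with $j\le K$ therefore has variance $O_K(L^{K-2})$. With the stated number of prompts, median-of-means estimates all $2m(K-1)$ normalized derivatives within $\eta'$, with probability at least $1-\delta$. For each curve, choose a member of $\mathcal F$ whose derivatives are within $\eta'$ of the estimates. The true curve is one such member. By (8), we obtain $\widehat G$ and $\widehat R$ with uniform error at most $\eta L$.

*Matched KL.* Since $\rho_r'(t)=tR'(t)$, we have $\rho_r(t)=tR(t)-\int_0^tR$. Substituting $\widehat R$ gives a continuous $\widehat\rho$ with error at most $2T\eta L$. Given $\rho=\rho_r(t^*)$ with $t^*\le T$, let $\hat t$ minimize $|\widehat\rho(t)-\rho|$ on $[0,T]$, and output $\widehat G_{\hat t}$. Then $|\rho_r(\hat t)-\rho_r(t^*)|\le4T\eta L$.

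The policy $\pi_s^r$ has the form (2) with amplitude $(1+T)A$. Proposition 3.3 with $k=1$ therefore gives $\operatorname{Var}_{\pi_s^r}(r_G\mid x)\le CL$, for any memory profile. As $G_s'=\mathbb E_x\operatorname{Cov}_{\pi_s^r}(r_G,r)$,
$$
|G_s'|\le CL,\qquad|G_s'|^2\le CL\,R'(s)=CL\,\rho_r'(s)/s .
$$
Integrate between $\hat t$ and $t^*$. Use the first bound for $s\le\eta^{1/3}$, and the second with Cauchy–Schwarz elsewhere. This gives $|G_{\hat t}-G_{t^*}|\le C\eta^{1/3}L$. Taking $\eta$ to be a small multiple of $\varepsilon^3$ completes the proof. ∎

### A.4 Opposite gains hidden across memory scales

We prove Theorem 4.1. We first couple the target to a candidate on short blocks with unusually high scores. Corrections on successively longer blocks then erase every trace of this coupling from typical total scores.

We use Hoeffding's (1963) inequality: a sum of $n$ signs, drawn independently or without replacement, exceeds its mean by $\theta n$ with probability at most $e^{-\theta^2n/2}$.

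**Scales and rewards.** Let $\alpha=A/2$ and choose
$$
\tanh(\alpha t')<\theta_*<\theta_0<\tanh(\alpha t).
$$
For a large power of two $d_0$, independent of $L$, put
$$
d_j=2^jd_0,\qquad\theta_j=\theta_{j-1}-\sqrt{8\omega(d_j)/d_j},\qquad\eta=\tfrac A4e^{-\omega(d_0)} .
$$
Because $\mathcal S(\omega)<\infty$, taking $d_0$ large ensures $\theta_j>\theta_*$ for all $j$. This is the only use of convergence. We also take $d_0$ large enough that $\eta\le1$ and $4\sum_{j\ge1}e^{-\omega(d_j)}\le\min\{1,A/400\}$.

Let $L'=d_J>L/2$ be the largest scale not exceeding $L$. Later positions are unused. Partition the first $L'$ positions into consecutive *level-$j$ blocks* of length $d_j$, for each $j\le J$.

Each token is a triple of signs $(\xi_\ell,\xi'_\ell,\zeta_\ell)$. For a level-0 block $I$, let $\zeta_I$ be the last $\zeta_\ell$ in $I$. With $S=\sum_{\ell\le L'}\xi_\ell$ and $S'=\sum_{\ell\le L'}\xi'_\ell$, set
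$$
r_1=\alpha S,\qquad r_2=\alpha S',\qquad r_G=\alpha\sum_{I\text{ of level }0}\zeta_I .
$$
These rewards satisfy (3).

**Block weights.** Write $S_I=\sum_{\ell\in I}\xi_\ell$. Call a level-$j$ block *low for $\xi$* if $S_I\le\theta_jd_j$. In this step, expectations are over uniform $\xi$ with $\zeta$ fixed.

At level 0, let $w_I(\xi,\zeta)=e^{-\eta}$ if $I$ is not low and $\zeta_I=-1$, and let $w_I=1$ otherwise. Put $V_I=w_I$. For a higher block with halves $I',I''$, define
$$
w_I=\begin{cases}1/\mathbb E[V_{I'}V_{I''}\mid S_I]&\text{if $I$ is low},\\1&\text{otherwise},\end{cases}
\qquad V_I=w_IV_{I'}V_{I''}.
$$
These functions are positive and depend only on tokens in $I$. We claim that $h_I(S_I,\zeta)=\mathbb E[V_I\mid S_I]$ satisfies
$$
h_I\le1,\qquad h_I=1\ \text{ when $I$ is low}. \tag{9}
$$
This holds at level 0. At higher levels, the halves are independent given their sums, so
$$
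\mathbb E[V_{I'}V_{I''}\mid S_I]=\mathbb E[h_{I'}h_{I''}\mid S_I]\le1 .
$$
The definition of $w_I$ now gives (9) by induction.

Suppose a block of level $j\ge1$ is low. Given $S_I$, each half fails to be low with probability at most
$$
\exp\{-(\theta_{j-1}-\theta_j)^2d_{j-1}/2\}=e^{-2\omega(d_j)}.
$$
The conditional expectation above is then at least $1-2e^{-2\omega(d_j)}$. Hence $0\le\log w_I\le4e^{-2\omega(d_j)}$ at level $j\ge1$. By the choice of $d_0$,
$$
\sum_{j\ge1:\,d_j>d}4e^{-2\omega(d_j)}\le\frac A{400}e^{-\omega(\max\{d,d_0\})}\le\frac\eta{100}. \tag{10}
$$

**The reference policy.** Let $V,h$ denote the functions for the top block, and define
$$
\pi_0\propto V(\xi,\zeta)\,V(\xi',-\zeta).
$$
This has the form (2) with uniform $\nu_\ell$, where $a_\ell$ sums $\log w_I(\xi,\zeta)+\log w_I(\xi',-\zeta)$ over blocks ending at $\ell$. Only blocks longer than $d$ contribute to $\operatorname{var}_da_\ell$. By (10),
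$$
\operatorname{var}_da_\ell\le2\eta\,\mathbf 1\{d<d_0\}+\tfrac A{200}e^{-\omega(d)}\le Ae^{-\omega(d)} .
$$
So the problem belongs to $\mathcal P_L(A,\omega)$.

The map $(\xi,\xi',\zeta)\mapsto(\xi',\xi,-\zeta)$ preserves $\pi_0$, exchanges the candidates and negates the target. This proves property 1. It also gives $\mathbb E_{\pi_0}r_G=0$ and $G_t(r_2)=-G_t(r_1)$.

**The gain.** Work under $\pi_t^{r_1}$ and fix a level-0 block $I$. The weights involving its tokens belong to $I$ and its ancestors. By (10), their logarithms have total oscillation at most $3\eta$. The law of the tokens in $I$ is therefore within a factor $e^{3\eta}$ of the product law in which $\xi_\ell$ has mean $\tanh(\alpha t)$ and the other signs are fair.

Since $0<\theta_0<\tanh(\alpha t)$, for large $d_0$ the event
$$
E=\{I\text{ is low for }\xi'\text{ and is not low for }\xi\}
$$
has probability at least $0.9$. Given all other signs, the log-odds of $\zeta_I=+1$ are within $\eta/50$ of
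$$
\eta\big(\mathbf 1\{I\text{ not low for }\xi\}-\mathbf 1\{I\text{ not low for }\xi'\}\big).
$$
Thus $\mathbb E\zeta_I\ge0.9\tanh(0.49\eta)-0.1\tanh(0.51\eta)\ge\eta/4$. Summing over blocks proves property 2 with $\varepsilon=\alpha\eta/(8d_0)$.

**Indistinguishability.** Consider the null problem with the same rewards and a uniform reference policy. Fix any permitted query, and let $Q$ be its law in the null problem.

Tilting depends only on $(S,S')$, and target conditioning depends only on $\zeta$. The true law of $(S,S',\zeta)$ therefore has density proportional to $h(S,\zeta)h(S',-\zeta)$ with respect to its law under $Q$. By (9), this product is at most one everywhere and equals one when $S,S'\le\theta_*L'$. The normalized density is at least one on that event. The total variation distance between the two score laws is consequently at most
$$
Q\big(\max\{S,S'\}>\theta_*L'\big)\le2\exp\{-(\theta_*-\tanh(\alpha t'))^2L/4\}=:2e^{-c'L}.
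$$
Exchanging $\xi$ and $\xi'$ is a symmetry of the null problem that fixes the target, so every evaluator succeeds there with probability $1/2$. Coupling the answers one query at a time bounds the true success probability after $N$ adaptive queries by $1/2+2Ne^{-c'L}$. This proves property 3. ∎

### A.5 Independent tokens

**Proof of Theorem 4.3(a).** Fix a prompt and a position, and shift its token scores $g,r$ into $[0,1]$. Put
$$
z=4\operatorname{artanh}u,\qquad F(u)=\frac{\mathbb E[ge^{zr}]}{\mathbb Ee^{zr}} .
$$
We claim that $F$ is analytic on the unit disc and that its nonconstant Taylor coefficients have modulus at most one. This is trivial for constant $g$, so assume otherwise.

For $|u|<1$ we have $|\operatorname{Im}z|<\pi$. Hence $\mathbb E[ge^{zr}]$ and $\mathbb E[(1-g)e^{zr}]$ are nonzero and lie in a common sector of opening less than $\pi$. Their ratio has an analytic square root $p$ with positive real part. The function $v=(p-1)/(p+1)$ maps the disc into itself, $v(0)$ is real, and
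$$
F=\frac{p^2}{1+p^2}=\frac12+\frac1{4\mathrm i}\Big(\frac{1+\mathrm iv}{1-\mathrm iv}-\frac{1-\mathrm iv}{1+\mathrm iv}\Big).
$$
Both fractions in parentheses have positive real part, and both have modulus one at zero. Carathéodory's coefficient inequality bounds their nonconstant coefficients by two. This proves the claim.

The gain is the sum over positions of $F(q)-F(0)$, averaged over prompts. By Lemma 3.1, the expectation of (5) is the same expression with $F$ replaced by its degree-$(K-1)$ Taylor polynomial. The bias is therefore at most $Lq^K/(1-q)$.

Given the prompt, $\Delta_jf$ is a sum of $jL$ independent centered terms of modulus at most one. Hoeffding's inequality for bounded variables, applied to its real and imaginary parts, gives $\|\Delta_jf\|_{2j}\le Cj\sqrt L$. By Hölder's inequality, $\|H_j\|_2/(j-1)!\le(C'\sqrt L)^j$. The Taylor coefficients of $\operatorname{artanh}$ are nonnegative, so $0\le c_j\le t^j$. The standard deviation of (5) is thus at most $C_t^KL^{K/2}/\sqrt n$. ∎

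**Proof of Theorem 4.3(b).** Put $k=K+1\ge3$ and $M=2\lfloor L/(4k)\rfloor\ge L/(4k)$. Write $c=\cosh(z/4)$ and $s=\sinh(z/4)$.

*Construction.* A token score in $\{\pm\frac12\}$ with mean $\frac12\cos\theta$ has moment generating function $(c+e^{\mathrm i\theta}s)(c+e^{-\mathrm i\theta}s)$. Let $-e^{\mathrm i\theta}$ run over the roots of $w^k\pm1$. The sum of these $k$ independent scores has generating function $(c^k\pm s^k)^2$. Taking $M/2$ such groups gives a centered sum $S_\pm$ with
$$
\mathbb Ee^{zS_\pm}=(c^k\pm s^k)^M. \tag{11}
$$
Take independent $S_+,S_-,S'_+,S'_-$, where primes denote copies. They use $2Mk\le L$ tokens. Define
$$
r_1=S_++S_-,\qquad r_2=S'_++S'_-,\qquad r_G=S_+-S_--S'_++S'_- .
$$
The candidates are identically distributed, and
$$
G_t(r_1)=-G_t(r_2)=M\frac d{dt}\log\frac{1+q^k}{1-q^k}=\frac{Mk(1-q^2)q^K}{2(1-q^{2k})}\ge\frac L8(1-q^2)q^K .
$$

*Distance from a symmetric null.* Divide $Mk$ uniform signs into $M$ blocks of size $k$, and let $\chi_I$ be the product of the signs in block $I$. By (11), $4S_\pm$ has the law of the sum of the signs under the density $\prod_I(1\pm\chi_I)$.

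Let $\phi_j$ be the average of all products of $j$ distinct signs. Under the uniform law, these functions are orthogonal and $\mathbb E\phi_j^2=1/\binom{Mk}j$. Averaging the density over permutations of the signs preserves the law of the sum and gives
$$
f_\pm=\sum_{j=0}^M(\pm1)^j\binom Mj\phi_{jk}.
$$
Let $Q$ be the law of one quarter of the sum under the density $1+\phi_{Mk}\in\{0,2\}$. Since $M$ is even, both $f_\pm$ vanish where $\phi_{Mk}=-1$, and their end terms add up to $1+\phi_{Mk}$. Hence
$$
\chi^2(\operatorname{Law}(S_\pm)\,\|\,Q)=\frac12\sum_{j=1}^{M-1}\frac{\binom Mj^2}{\binom{Mk}{jk}}\le\frac12\sum_{j=1}^{M-1}\binom Mj^{2-k}\le2M^{1-K}.
$$
Here we used $\binom{Mk}{jk}\ge\binom Mj^k$, $\binom Mj\ge M$, and $\sum_{j=1}^{M-1}\binom Mj^{-1}\le4/M$.

Under the null, let all four sums independently have law $Q$. The exchange $(S_+,S_-,S'_+,S'_-)\mapsto(S'_-,S'_+,S_-,S_+)$ fixes $r_G$ and swaps the candidates, so the null success probability is $1/2$. The KL divergence of $N$ true responses from the null is at most $8NM^{1-K}$. Pinsker's inequality bounds the true success probability by $\frac12+2\sqrt{NM^{1-K}}$. ∎

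**Proof of Corollary 4.4.** We have $K-2<\alpha<K-1$. Use (5) with $n=\lfloor L^\alpha/K\rfloor$ and select the larger estimate. The regret is at most the sum of the two absolute errors, so part (a) gives the upper bound. On the problem in part (b), every evaluation errs with probability at least $1/2-o(1)$, and each error costs at least $(1-q^2)q^KL/4$. ∎

## B Related work

**Identification from static evaluation.** Anonymous (2027) supplies our question, the first-order effect, and the matched-KL comparison. For scores with range of order $L$, its explicit remainder bound has order $t^2L^3$, against a gain of order $tL$. Its matched-KL certificate computes Gibbs gains over a known response set and feature class. Our evaluator has only sampled scores, and Theorem 3.4 holds at fixed $t$ as $L$ grows. Singh & Singh (2026) study a related identification problem for pass@$k$ with a fixed number of rollouts.

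**Prediction from reference samples.** Monteiro Paes et al. (2026) estimate the gain by reweighting reference samples and prove consistency. Chatterjee & Diaconis (2018) show that importance sampling needs about $e^{\rm KL}$ samples when the log-likelihood ratio concentrates. Block & Shetty (2026) give coverage-based bounds for partition-function estimation. Rohwer et al. (2015) note that exponential cost can be avoided when an observed sum can be split into nearly independent blocks, whereas we observe only totals. Aouad et al. (2026) obtain a logarithmic horizon for learning from comparisons when response rewards are independent. Memoryless policies with additive rewards were used to study alignment by Yang et al. (2024).

**Cumulants and analytic continuation.** Cumulant expansions of free energies go back at least to Zwanzig (1954), and Lemma 3.1 is Good's (1975) identity. Continuing a truncated expansion through a zero-free region is Barvinok's (2016) method. Analyticity of the pressure under exponentially decaying memory is classical (Ruelle, 1978). The coupling in Appendix A.1 is a complex version of that of Bressaud et al. (1999). To our knowledge, the radius $\sqrt b$, the resulting quasianalyticity under subexponential memory, and the sharp threshold (1) are new.

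**Lower-bound constructions.** Diakonikolas et al. (2016) use cosine-spaced Bernoulli parameters to construct nearly indistinguishable sums. Appendix A.5 combines that device with a parity representation to obtain the exact power of $L$. The link between memory and regularity in Appendix A.4 was suggested in part by Nacu & Peres (2005), who relate exponential tails in coin simulation to analyticity.
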